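\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, dsfont, booktabs}
\usepackage{algorithm, algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\Price}{\mathfrak{P}}
\newcommand{\Base}{\mathrm{Base}}

\title{Speculation and Delays in Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
In stochastic multi-armed bandits, the queue method lets any algorithm cope with delayed feedback at an additive cost. In episodic reinforcement learning, additive guarantees are known only for particular families of algorithms. We remove this restriction. Our meta-algorithm takes an arbitrary base algorithm and any $\eta \in (0, 1]$. On every tabular MDP, its expected regret under delays is at most $1 + \eta$ times that of the base algorithm without delays, plus $\widetilde{O}(\eta^{-4}H^2SA\,\E[\tau])$. We then characterise the best additive term that such a guarantee can have. For a constant delay $\tau$ it equals, up to logarithmic factors, the minimax regret of the delayed problem over $HSA\tau$ episodes. It therefore lies between $H^2SA\sqrt{\tau}$ and $H^2SA\sqrt{HS\tau} + H^2\tau$. Finally, we show that the factor $1 + \eta$ cannot be replaced by one, in contrast to bandits. With four states and two actions, a delay of one episode can force an excess regret that is polynomial in the number of episodes.
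\end{abstract}

\section{Introduction}
The theory of episodic Reinforcement Learning (RL) offers many kinds of algorithm. Some are optimistic, some sample from a posterior, and some never build a model. Their guarantees are equally varied: minimax, gap-dependent, Bayesian, or tailored to known structure in the environment. Nearly all of them need each trajectory before they choose the next policy. In clinical studies, recommendation and distributed training, trajectories arrive late.

One can redo the analysis of each algorithm with delays in mind. It would be far better to have one procedure that accepts any algorithm and preserves its performance on every environment. Multi-armed bandits have such a procedure. It stores the rewards of each arm in a queue and uses the queues to simulate immediate feedback \citep{Joulani2013, Mandel2015}.

\citet{Howson2023} pointed out that this technique does not readily carry over to RL, where the learner does not know which states its outstanding episodes have visited. They analysed optimistic model-based algorithms instead, and left other base algorithms open. This paper gives a reduction that covers all of them, and studies what such a reduction must cost.

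\subsection{Related Work}
For bandits, \citet{Joulani2013} show that the queue method has the expected regret of the base algorithm, with coefficient one, plus at most $A\tau$ for $A$ arms and delay $\tau$. Treating each policy as an arm extends this to RL, but with $A^{SH}$ arms. Their other reduction runs $\tau + 1$ copies of the base algorithm, so the delay multiplies the regret. \citet{Mandel2016} keep queues of stored transitions in order to evaluate RL algorithms offline. Their simulation ends when the data run out, whereas ours must collect its own data and pay for it.

\citet{Howson2023} prove that lazy updating with a parameter $\alpha$ multiplies the regret bound of an optimistic model-based algorithm by order $1 + 1/\alpha$ and adds $\widetilde{O}(\alpha H^2SA\,\E[\tau])$. Their proof works with the exploration bonuses, so it preserves a particular upper bound rather than the actual regret. \citet{Yang2023} convert any algorithm that runs in few batches into one for delayed feedback. Applied to the algorithm of \citet{Zhang2022}, this gives a worst-case bound with leading terms $\widetilde{O}(\sqrt{H^3SAK} + H^2\E[\tau])$. Their penalty is proportional to the number of batches, so it is vacuous for an algorithm that updates after every episode. Specific algorithms have also been analysed for linear MDPs \citep{Kuang2023} and adversarial MDPs \citep{Lancewicki2022, Jin2022, Kulkarni2026}. We know of no earlier reduction for tabular MDPs that accepts every base algorithm and has a polynomial additive penalty.

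We borrow several ideas. Running ahead and rolling back is optimistic simulation \citep{Jefferson1985}, and our cycle of drafting and verifying resembles speculative decoding \citep{Leviathan2023}. The separation of well-visited and poorly visited states goes back to \citet{Kearns2002}, and our epochs follow \citet{Jaksch2010} and \citet{Howson2023}. The lower bounds use secret sharing \citep{Shamir1979} and the tree construction of \citet{Domingues2021}.

\subsection{Contributions}
We introduce \emph{speculative updating}. It runs the base algorithm ahead on stored transitions, plays the resulting policies, and rolls back whenever a real trajectory reaches a rarely visited part of the environment. The history that the base algorithm retains has exactly the distribution it would have without delays, up to a restart of small probability. This turns any algorithm into one with $\widetilde{O}(HSA)$ batches (Theorem \ref{thm: batches}), and then into one for delayed feedback (Theorem \ref{thm: main}). The delays need only a finite mean, and their distribution can be unknown.

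The reduction leaves $\widetilde{O}(HSA\,\E[\tau])$ episodes idle, and any policy may be played in them. We show that, for constant delays, giving these episodes to a minimax algorithm is optimal up to logarithmic factors (Theorem \ref{thm: sqrt} and Corollary \ref{cor: price}). Matching every algorithm on every MDP therefore costs as much as one worst-case problem of length $HSA\tau$.

Lastly, we prove that the exact analogue of the bandit theorem is false (Theorem \ref{thm: one}). No method keeps the coefficient of the base regret at one while adding only a term polynomial in $H$, $S$, $A$, $\tau$ and $\log K$.

\section{Preliminaries}
An episodic Markov Decision Process (MDP) has $S$ states, $A$ actions, $H$ steps per episode and a fixed initial state.\footnote{A random initial state can be modelled by one extra step.} We call $z = (s, a, h)$ a \emph{triple} and write $D = HSA$ for the number of triples. A visit to $z$ produces an \emph{outcome}, consisting of a reward in $[0, 1]$ and a next state. It is drawn from an unknown distribution $\nu_z$, independently of the past.

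A policy $\pi$ maps each state and step to an action. Let $P^{\pi}$ be the law of its trajectory, $q^{\pi}(z)$ the probability that it visits $z$, and $V^{\pi}$ its expected return. A learner plays policies $\pi_1, \dots, \pi_K$ over a known number of episodes $K$. Its expected regret is
\[
    \Reg_K = \E\Big[\sum_{k = 1}^{K} \big(V^{*} - V^{\pi_k}\big)\Big], \qquad V^{*} = \max_{\pi} V^{\pi}.
\]
The symbol $\lesssim$ hides absolute constants only, and $\widetilde{O}$ also hides logarithmic factors.

\subsection{Base Algorithms}
We write $\Reg_K(\Base)$ for the expected regret of the base algorithm on the same MDP with immediate feedback. We assume nothing about how it chooses policies or how well it performs.

\begin{assumption}\label{ass: base}
The base algorithm is a function that maps a random seed and a list of past trajectories to a policy. We may evaluate it on lists of our choice.
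\end{assumption}

In practice, this means that the algorithm can be reset to a saved state.

\section{Delayed Feedback}
The trajectory of episode $k$, labelled with $k$, reaches the learner at the end of episode $k + \tau_k$.

\begin{assumption}\label{ass: delays}
The delays are i.i.d.\ non-negative integers with $\E[\tau] < \infty$, independent of the outcomes and of the learner's randomness.
\end{assumption}

A \emph{batched algorithm} repeatedly requests a list of policies and receives an independent trajectory for each. As in \citet{Yang2023}, we run it under delays by waiting between batches. We call the waiting episodes \emph{idle} and give them to a separate algorithm, the \emph{filler}.

Throughout, $f$ is a concave non-decreasing function such that the filler, run alone under the same delays on the MDP at hand, has expected regret at most $f(w)$ in its first $w$ episodes. The choice $f(w) = Hw$ is always valid.

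\subsection{Bounding the Idle Episodes}
Waiting for a whole batch is too slow when the delays are heavy-tailed, so we use a timeout. Fix an integer $\alpha \geq 4$. We first play $\alpha$ arbitrary episodes, stay idle until they return, and let $\theta$ be the largest of their delays. Each batch is then served in passes. A pass plays every outstanding request once and stays idle for $\theta$ episodes. It answers exactly those requests whose delay was at most $\theta$. Everything stops after episode $K$.

\begin{lemma}\label{lem: idle}
Suppose a batched algorithm requests at least $K$ episodes in total, in a random number $B$ of batches of size at most $K$. Let $R$ be the expected sum of $V^{*} - V^{\pi}$ over its requests. Under Assumption \ref{ass: delays}, the procedure above has
\[
    \Reg_K \leq \frac{\alpha}{\alpha - 1}R + \alpha H + f\Big(2\alpha(2 + \log K)\,\E[B]\,\E[\tau]\Big).
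\]
\end{lemma}
\begin{proof}
Regret is non-negative in each episode, so we may let the procedure continue past episode $K$ until the batched algorithm ends. Requests are answered on the basis of delays alone. Hence the batched algorithm has its usual distribution, independently of $\theta$ and of the numbers of passes.

Let $F$ be the distribution function of the delays. Given $\theta$, each request is played a geometric number of times with mean $1/F(\theta)$. The variable $F(\theta)$ stochastically dominates the maximum of $\alpha$ independent uniform variables, so $\E[1/F(\theta)] \leq \alpha/(\alpha - 1)$. This gives the first term, and the initial episodes give the second.

The number of passes in a batch is a maximum of at most $K$ such geometric variables. Its conditional mean is at most $(2 + \log K)/F(\theta)$. Since $1/F$ is non-increasing, $\E[\theta/F(\theta)] \leq \E[\theta]\,\E[1/F(\theta)]$, and $\E[\theta] \leq \alpha\E[\tau]$. The number $W$ of idle episodes therefore satisfies
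\[
    \E[W] \leq \alpha\E[\tau] + \tfrac{4}{3}\alpha(2 + \log K)\,\E[B]\,\E[\tau] \leq 2\alpha(2 + \log K)\,\E[B]\,\E[\tau].
\]
If an idle episode has delay $\tau$, we show it to the filler after $\tau$ further idle episodes, by which time it has arrived. The filler then behaves as if run alone, and its run is independent of $W$. Its regret is at most $\E[f(W)] \leq f(\E[W])$.
\end{proof}

\section{A Meta-Algorithm For Delayed Feedback}
By Lemma \ref{lem: idle}, it is enough to run an arbitrary algorithm in few batches. The natural plan is to store outcomes for each triple and simulate episodes from the store. Rare triples obstruct this plan. When the simulation needs a rare outcome that is not stored, collecting it may take as long as the whole run. We instead let rare events occur in the simulation at the moment they occur in reality.

\subsection{Speculative Updating}
Let $L = \log(5\alpha DK)$ and $n_0 = \lceil 500\alpha^2 L\rceil$. The meta-algorithm builds a history of trajectories $G_1, \dots, G_K$ for the base algorithm. We call the indices of this history \emph{rounds}, and let $n(z)$ count its visits to $z$ so far.

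Rounds are grouped into epochs. At the start of an epoch we record $\bar{n} = n$ and the set of scarce triples $U = \{z : \bar{n}(z) < n_0\}$. The epoch ends after round $K$, or as soon as
\begin{equation}\label{eq: epoch}
    n(z) \geq n_0 \text{ for some } z \in U, \qquad\text{or}\qquad n(z) \geq \Big(1 + \frac{1}{40\alpha^2}\Big)\bar{n}(z) \text{ for some } z \notin U.
\end{equation}

We keep a stack of outcomes for each triple. To draw a \emph{draft} for $\pi$, we follow $\pi$ from the initial state and pop one outcome at each triple. If we reach a triple in $U$, we stop without popping. A draft or a trajectory \emph{escapes} if it reaches $U$, so a draft that does not escape is a complete trajectory. Let $P^{\pi}_{U}$ be the law of a trajectory of $\pi$ stopped in this way. To \emph{push} a draft or a trajectory is to put each of its outcomes on top of the corresponding stack.

Round $t$ has a draft $X_t$ and a real trajectory $Y_t$ for the same policy. One of them joins the history, and the other, called $Z_t$, is set aside:
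\begin{equation}\label{eq: exchange}
    (G_t, Z_t) =
    \begin{cases}
        (X_t, Y_t) & \text{if neither } X_t \text{ nor } Y_t \text{ escapes},\\
        (Y_t, X_t) & \text{otherwise}.
    \end{cases}
\end{equation}
Escapes are few, so we can usually guess that $G_t = X_t$ and continue before $Y_t$ is known. We also draw $\alpha$ further drafts in each round, called \emph{scouts}, which stop us from guessing when an escape is likely. Algorithm \ref{alg: spec} gives the details.

\begin{algorithm}[h]\caption{Speculative Updating}\label{alg: spec}
\begin{algorithmic}
    \STATE \textbf{Input.} Any base algorithm, an integer $\alpha \geq 4$, and $K$.
    \STATE \textbf{Initialise.} Empty stacks, an empty history and a new seed.
    \WHILE{the history has fewer than $K$ rounds}
        \STATE Start an epoch by recording $\bar{n}$ and $U$.
        \REPEAT
            \STATE \textbf{Draft.} Let $r$ be the length of the history. For $t = r + 1, r + 2, \dots$, set
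            \[\pi_t = \Base(G_1, \dots, G_r, X_{r + 1}, \dots, X_{t - 1}),\]
            and draw $X_t$ and $\alpha$ scouts for $\pi_t$. Stop after the first $t$ at which one of these escapes, or at which appending $X_{r + 1}, \dots, X_t$ to the history would end the epoch.
            \STATE \textbf{Play.} Request the drafted policies as one batch and receive $Y_{r + 1}, Y_{r + 2}, \dots$
            \STATE \textbf{Verify.} Accept the rounds in order, using \eqref{eq: exchange}, up to and including the first in which $X_t$ or $Y_t$ escapes (all of them if there is none). Undo the draws of any later rounds and discard their trajectories.
        \UNTIL{the epoch ends}
        \STATE \textbf{Restock.} Request a batch that replays each accepted round of the epoch independently with probability $1/\alpha$. Push the replays, and push $Z_t$ and the scouts of each of these accepted rounds.
    \ENDWHILE
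\end{algorithmic}
\end{algorithm}

One more rule is needed. If a draw in round $t$ meets an empty stack, we undo the draws of round $t$, then play and verify the rounds drafted before it. If one of their real trajectories escapes, we continue as usual. Otherwise the run \emph{fails}, and we restart Algorithm \ref{alg: spec} from scratch.

For the analysis, call the stacks \emph{fresh} if they are infinite, all entries are independent, and the entries of stack $z$ have law $\nu_z$. The \emph{ideal run} is Algorithm \ref{alg: spec} started from fresh stacks, whose initial entries we call \emph{phantoms}. Pushed outcomes lie above the phantoms. So a real run can be coupled with the ideal run in such a way that it fails only if an accepted round of the ideal run pops a phantom. Until then the two runs accept the same rounds, and each real batch is an initial segment of the corresponding ideal batch.

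Rejected rounds leave no trace. The accepted rounds of the ideal run can therefore be generated one at a time: draw $X_t$ and the scouts, sample $Y_t$, and apply \eqref{eq: exchange}. From now on, $\pi_t$ denotes the policy of accepted round $t$. Let $\mathcal{G}_t$ be generated by the seed and $G_1, \dots, G_t$. The epochs and the sets $U$ are determined by this filtration. Let $\mathcal{F}_t$ contain, in addition, $Z_i$ and the scouts of every round $i \leq t$ in the same epoch as round $t + 1$. Thus $\mathcal{F}_t = \mathcal{G}_t$ when round $t$ ends an epoch.

\begin{lemma}\label{lem: exact}
In the ideal run, the following hold conditionally on $\mathcal{F}_{t - 1}$.
\begin{itemize}
    \item[(a)] The stacks are fresh at the start of round $t$.
    \item[(b)] $G_t$, $Z_t$, the scouts and the stacks left after the draws are independent. The law of $G_t$ is $P^{\pi_t}$, the law of $Z_t$ and of each scout is $P^{\pi_t}_{U}$, and the remaining stacks are fresh.
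\end{itemize}
In particular, $G_1, \dots, G_K$ is distributed as a run of the base algorithm with immediate feedback.
\end{lemma}
\begin{proof}
A draft drawn from fresh stacks has law $P^{\pi}_{U}$. The entries it leaves have not been inspected, so they are fresh and independent of it. Pushing is the inverse of drawing, which gives the converse:
\begin{equation}\label{eq: push}
    \text{pushing an independent sample of } P^{\pi}_{U} \text{ onto fresh stacks yields fresh stacks.}
\end{equation}
The conclusion here is not conditional on the pushed sample. Taking $U = \emptyset$ covers complete trajectories.

We first show that (a) implies (b). Under (a), the variables $Y_t$, $X_t$, the scouts and the remaining stacks are independent, and $(Y_t, X_t)$ has law $P^{\pi_t} \otimes P^{\pi_t}_{U}$. The two factors agree on trajectories that do not escape. Swapping the coordinates when neither escapes therefore preserves this law. By \eqref{eq: exchange}, this swap produces $(G_t, Z_t)$, which proves (b).

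Within an epoch, (b) for one round gives (a) for the next. Now suppose that (a) holds at the start of an epoch, and let $e$ be the last round of that epoch. All the laws in (b), and the decision to end the epoch, depend on the past only through the seed and the $G_i$. So, given $\mathcal{G}_e$, the variables $Z_t$ and the scouts of the epoch are still independent with the laws in (b), and the remaining stacks are fresh and independent of them. The replays are further independent trajectories. Applying \eqref{eq: push} to each push shows that the stacks are fresh given $\mathcal{G}_e = \mathcal{F}_e$. The lemma follows by induction.
\end{proof}

Rejected rounds are real episodes, and they cost regret. The next lemma shows that the scouts keep their cost to a small fraction of the total, however cost is measured.

\begin{lemma}\label{lem: cost}
For any function $\ell \geq 0$ on policies, the expected sum of $\ell$ over all requests of the ideal run is at most $(1 + 2/\alpha)\,\E[\sum_{t = 1}^{K}\ell(\pi_t)]$.
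\end{lemma}
\begin{proof}
The replays contribute $\alpha^{-1}\E[\sum_t \ell(\pi_t)]$, so it remains to treat the drafted policies. Let $\varepsilon_t$ be the probability that a trajectory of $\pi_t$ escapes, and define the $\mathcal{G}_t$-measurable variable
\[
    \chi_t = (1 - \varepsilon_t)^{\alpha}\,\mathds{1}\{G_t \text{ does not escape and round } t \text{ does not end the epoch}\}.
\]
Drafting starts anew after accepted round $r$ exactly when the epoch ends, or one of $G_r$, $Z_r$ and the scouts escapes. By Lemma \ref{lem: exact}(b), the probability of this event given $\mathcal{G}_r$ is $\beta_r = 1 - (1 - \varepsilon_r)\chi_r$. Set $\beta_0 = 1$.

The event belongs to $\mathcal{F}_r$, so the stacks are fresh given the event and $\mathcal{G}_r$. As long as they do not escape, the drafts $X_{r + 1}, X_{r + 2}, \dots$ then extend the history with the same law as $G_{r + 1}, G_{r + 2}, \dots$ given $\mathcal{G}_r$. The scouts of round $i$ allow drafting to continue with probability $(1 - \varepsilon_i)^{\alpha}$. The expected cost of the batch is therefore
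\[
    \E\Big[\sum_{t > r}\ell(\pi_t)\prod_{r < i < t}\chi_i \,\Big\vert\, \mathcal{G}_r\Big].
\]
Multiplying by $\beta_r$ and summing over $r$, the expected cost of all drafted policies is
\[
    \E\Big[\sum_{t = 1}^{K}\rho_t\,\ell(\pi_t)\Big], \qquad\text{where}\qquad \rho_t = \sum_{r < t}\beta_r\prod_{r < i < t}\chi_i.
\]
We have $\rho_1 = 1$ and $\rho_{t + 1} = \chi_t\rho_t + \beta_t$. If $\rho_t \leq 1 + 1/\alpha$, then
\[
    \rho_{t + 1} - 1 = \chi_t\,(\rho_t - 1 + \varepsilon_t) \leq \frac{(1 - \varepsilon_t)^{\alpha}(1 + \alpha\varepsilon_t)}{\alpha} \leq \frac{1}{\alpha}.
\]
Hence $\rho_t \leq 1 + 1/\alpha$ for all $t$.
\end{proof}

\begin{lemma}\label{lem: stock}
A run of Algorithm \ref{alg: spec} fails with probability at most $1/\alpha$.
\end{lemma}
\begin{proof}
The exchanges in \eqref{eq: exchange} change the size of stack $z$ by order $\sqrt{n(z)L}$ in total, while the replays add about $n(z)/\alpha$ outcomes. Once $n(z) \geq n_0$, the surplus exceeds what one epoch can draw. Appendix \ref{app: stock} gives the full proof.
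\end{proof}

\begin{theorem}[Batching]\label{thm: batches}
Under Assumption \ref{ass: base}, on every MDP, Algorithm \ref{alg: spec} with restarts requests at least $K$ episodes, in batches of size at most $K$. The number of batches satisfies $\E[B] \lesssim \alpha^3 HSA\,L$. For every function $\ell \geq 0$ on policies,
\[
    \E\Big[\sum_{\text{requests } \pi}\ell(\pi)\Big] \leq \frac{\alpha + 2}{\alpha - 1}\;\E\Big[\sum_{t = 1}^{K}\ell(\pi_t)\Big],
\]
where $\pi_1, \dots, \pi_K$ are the policies of the base algorithm with immediate feedback.
\end{theorem}
\begin{proof}
A run that does not fail accepts $K$ rounds, each of which was requested, and no batch has more than $K$ requests. The runs are i.i.d. By Lemma \ref{lem: stock} and the coupling, the expected total cost and the expected number of batches are at most $\alpha/(\alpha - 1)$ times those of the ideal run. Lemmas \ref{lem: exact} and \ref{lem: cost} now give the displayed inequality.

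It remains to count the batches of the ideal run. By \eqref{eq: epoch}, each triple ends at most $1 + 80\alpha^2\log K$ epochs, and the end of an epoch accounts for two batches. Every other batch ends at a round $t$ in which $G_t$, $Z_t$ or a scout escapes. This has conditional probability at most $(\alpha + 2)\varepsilon_t$. The quantity $\E[\sum_t \varepsilon_t]$ is the expected number of rounds in which $G_t$ escapes. Each such round increases a count that is below $n_0$, so there are at most $Dn_0$ of them. Altogether, $\E[B] \lesssim \alpha^2 DL + \alpha Dn_0 \lesssim \alpha^3 DL$.
\end{proof}

\begin{theorem}[Speculative Updating]\label{thm: main}
There is an absolute constant $c$ such that, under Assumptions \ref{ass: base} and \ref{ass: delays}, for every integer $\alpha \geq 4$ and on every MDP, speculative updating with timeouts has
\[
    \Reg_K \leq \Big(1 + \frac{7}{\alpha}\Big)\Reg_K(\Base) + \alpha H + f\big(c\,\alpha^4 L^2 HSA\,\E[\tau]\big).
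\]
For any filler, the last term can be taken to be at most $c\,\alpha^4 L^2 H^2SA\,\E[\tau]$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm: batches} with $\ell(\pi) = V^{*} - V^{\pi}$, and then Lemma \ref{lem: idle}. The coefficient of $\Reg_K(\Base)$ is $\alpha(\alpha + 2)/(\alpha - 1)^2$, which is at most $1 + 7/\alpha$ for $\alpha \geq 4$.
\end{proof}

\subsection{The Price of Delay}
We now ask how far Theorem \ref{thm: main} can be improved. In this subsection all delays equal a known constant $\tau \geq 1$. The lower bounds apply to every learner, including one that is designed with full knowledge of the base algorithm and has unlimited computation.

\begin{theorem}\label{thm: sqrt}
There is an absolute constant $c_0$ with the following property. Let $C \geq 1$, $A \geq 2$, $S \geq 8$, $H \geq 8\log_2 S$, $\min\{D, \tau\} \geq c_0 C$ and $K \geq D\tau$. Then there is a base algorithm such that every learner with delay $\tau$ satisfies, on some MDP,
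\[
    \Reg_K - C\,\Reg_K(\Base) \gtrsim H^2SA\sqrt{\tau/C}.
\]
\end{theorem}
\begin{proof}
We hide the optimal policy at the end of a chain of clues. Reading a clue takes order $\sqrt{\tau}$ costly visits to one triple, and it names the next triple. The base algorithm follows the chain. A delayed learner must wait after most clues, or read many irrelevant ones, or find the optimal policy unaided. Each option costs order $H^2SA\sqrt{\tau}$. Appendix \ref{app: sqrt} gives the full proof.
\end{proof}

Define the \emph{price of delay} $\Price$ as the infimum of all $x \geq 0$ with the following property. For every $K' \leq K$ and every base algorithm, some learner with delay $\tau$ has $\Reg_{K'} \leq 2\Reg_{K'}(\Base) + x$ on all MDPs of the given size. Also let $\Mm(w)$ be the minimax expected regret over $w$ episodes with delay $\tau$.

\begin{corollary}\label{cor: price}
Under the conditions of Theorem \ref{thm: sqrt} with $C = 2$,
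\[
    \frac{\Mm(HSA\tau)}{\log^{5/2}(D\tau)} \;\lesssim\; \Price \;\lesssim\; \Mm(HSA\tau)\log^2(DK).
\]
Moreover, $H^2SA\sqrt{\tau} \lesssim \Price \leq \widetilde{O}\big(H^2SA\sqrt{HS\tau} + H^2\tau\big)$.
\end{corollary}
\begin{proof}
For the upper bound, take $\alpha = 7$ in Theorem \ref{thm: main}. Let the filler restart, every $D\tau$ episodes, an algorithm whose worst-case regret over that horizon is at most $2\Mm(D\tau)$. Then $f(w) = 2(1 + w/(D\tau))\Mm(D\tau)$ is valid. The term $\alpha H$ is absorbed because the first episode alone gives $\Mm(D\tau) \gtrsim H$.

For the lower bound we use Theorem 1 of \citet{Zhang2024}. For every $w \geq 1$, it gives an algorithm with immediate feedback whose regret over $w$ episodes is $\lesssim \sqrt{H^3SAw\log^5(Dw/\delta)}$ with probability $1 - \delta$. Take this as the base algorithm, with $w = K' = D\tau$ and $\delta = 1/w$. The definition of $\Price$ gives
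\[
    \Mm(D\tau) \lesssim \Price + H^2SA\sqrt{\tau}\,\log^{5/2}(D\tau),
\]
and Theorem \ref{thm: sqrt} gives $H^2SA\sqrt{\tau} \lesssim \Price$. The explicit upper bound follows from Lemma \ref{lem: filler} in Appendix \ref{app: filler}, which shows that $\Mm(w) = \widetilde{O}(H^2S\sqrt{Aw} + H^2\tau)$.
\end{proof}

The queue method for bandits does not inflate the regret of the base algorithm at all. Our last result shows that this feature is lost in RL.

\begin{theorem}\label{thm: one}
For every sufficiently large integer $u$, let $S = 4$, $A = 2$, $H = 1 + \lceil\log_2(50u^2)\rceil$, $K = u^9$ and $\tau = 1$. There is a base algorithm such that every learner with delay $\tau$ satisfies, on some MDP,
\[
    \Reg_K(\Base) \leq u^3 \qquad\text{and}\qquad \Reg_K \geq \Reg_K(\Base) + \frac{u}{500}.
\]
\end{theorem}
\begin{proof}
The clues now lie in a state that is entered only rarely, and each visit reveals the sequence of actions to use on the next visit. A delayed learner that enters the state in two consecutive episodes wastes a visit, and must wait a long time for another. Avoiding such pairs costs as much as suffering one. Appendix \ref{app: one} gives the full proof.
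\end{proof}

The excess here is of order $K^{1/9}$, although $HSA\tau = O(\log K)$. Choosing $u$ of order $\eta^{-1/2}$ shows that a coefficient of $1 + \eta$ forces an additive term of order at least $\eta^{-1/2}$. So the additive term in Theorem \ref{thm: main} must grow polynomially with $\alpha$.

\subsection{Discussion}
Theorem \ref{thm: main} compares the two regrets on the same MDP. It therefore transfers every bound on expected regret, whether it is worst-case, instance-dependent, Bayesian, or restricted to a structured class. Table \ref{tab: algorithms} lists examples. They include model-free learning and posterior sampling, the two cases that \citet{Howson2023} name as open. The last row gives a minimax rate under delays with no logarithmic factor in its leading term.

\begin{table}[h]
\centering
\begin{tabular}{lll}
    \toprule
    \textbf{Base algorithm} & \textbf{Type} & \textbf{Order of $\Reg_K(\Base)$}\\
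    \midrule
    Q-learning \citep{Yang2021} & model-free & $H^6SA\log(DK)/\mathrm{gap}_{\min}$\\
    OPSRL \citep{Tiapkin2022} & posterior sampling & $\widetilde{O}(\sqrt{H^3SAK})$ for large $K$\\
    MVP \citep{Zhang2024} & optimistic & $\widetilde{O}(\sqrt{H^2SAKV^{*}})$\\
    MORE-UCBVI \citep{Zamir2026} & not optimistic & $\sqrt{H^3SAK} + H^3S^2A\log^2 K$\\
    \bottomrule
\end{tabular}
\caption{Guarantees that Theorem \ref{thm: main} carries over to delayed feedback, each with the same additive term. Here $\mathrm{gap}_{\min}$ is the smallest positive suboptimality gap.}
\label{tab: algorithms}
\end{table}

Asymptotic constants are preserved too. Suppose that the base algorithm has regret $O(\log K)$ on a fixed MDP. As the filler, run the algorithm of Theorem \ref{thm: main} over doubling horizons, with $\alpha = 4$ and an arbitrary filler of its own. This gives $f(w) = O(\log^3(e^2 + w))$. Taking $\alpha$ of order $\sqrt{\log K}$ in the outer algorithm then yields $\Reg_K \leq \Reg_K(\Base) + o(\log K)$.

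The computational overhead is small. Taking $\ell = 1$ in Theorem \ref{thm: batches} shows that at most $2K$ requests are made in expectation, and each involves $O(\alpha H)$ stack operations. The base algorithm needs one checkpoint at a time, taken at the start of the current batch.

The results have three limitations. Our bounds hold in expectation, and we lose $\alpha^4$ where \citet{Howson2023} lose $\alpha$ with high probability for optimistic algorithms. Corollary \ref{cor: price} identifies the price of delay with a minimax value, but our explicit bounds on that value differ by a factor $\sqrt{HS}$ and the term $H^2\tau$. Finally, both lower bounds use stochastic rewards with very large finite supports. The bandit theorem allows such rewards, so the separation is genuine. We do not know whether it persists when the rewards are known.

\section{Conclusion}
Every algorithm for tabular episodic RL can be run under stochastic delays with nearly its original regret on each MDP, plus a term that grows only polylogarithmically with the number of episodes. For constant delays, the best such term is the minimax regret of $HSA\tau$ delayed episodes, up to logarithmic factors. Some multiplicative slack is unavoidable, which distinguishes RL from bandits. It remains to find the exact trade-off between this slack and the additive term, and to decide whether a similar reduction exists under function approximation.

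\appendix
\section{Missing Proofs}
\subsection{Bounding the Probability of Failure}\label{app: stock}
We use a standard martingale form of the Chernoff bound. Let $\Sigma_t$ be a sum of $t$ adapted indicators, and let $M_t$ be the sum of their conditional means. For every real $\lambda$, the process $\exp(\lambda\Sigma_t - (e^{\lambda} - 1)M_t)$ is a supermartingale. Hence, for $\lambda \in (0, 1]$, each of the inequalities
\begin{equation}\label{eq: chernoff}
    \Sigma_t \leq (1 + \lambda)M_t + L/\lambda, \qquad \Sigma_t \geq (1 - \lambda)M_t - L/\lambda
\end{equation}
holds for all $t$ simultaneously with probability at least $1 - e^{-L}$.

\begin{proof}[Proof of Lemma \ref{lem: stock}]
We show that, with probability at least $1 - 1/\alpha$, no accepted round of the ideal run pops a phantom. Consider the start of an epoch before which this has not happened. Only triples outside $U$ are popped, so fix $z \notin U$ and write $\bar{n} = \bar{n}(z) \geq 500\alpha^2 L$.

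\emph{Supply.} Let $y$ count the visits to $z$ by the accepted $Y_t$ so far, and let $y'$ count the visits by replays. Every outcome of these trajectories is now in the history or in a stack. So stack $z$ holds exactly $y + y' - \bar{n}$ outcomes above its phantoms.

Let $Q = \sum_t q^{\pi_t}(z)$, summed over the accepted rounds so far. The conditional means of $y$ and $y'$ sum to $Q$ and $Q/\alpha$. By Lemma \ref{lem: exact}, those of $\bar{n}$ sum to $Q$ in the filtration $(\mathcal{G}_t)$. Apply \eqref{eq: chernoff} with $\lambda = 1/(4\alpha)$ to $y$ and $\bar{n}$, and with $\lambda = 1/4$ to $y'$:
\[
    y \geq \Big(1 - \frac{1}{4\alpha}\Big)Q - 4\alpha L, \qquad \bar{n} \leq \Big(1 + \frac{1}{4\alpha}\Big)Q + 4\alpha L, \qquad y' \geq \frac{3Q}{4\alpha} - 4L.
\]
As $\alpha \geq 4$, the middle inequality gives $Q \geq \frac{16}{17}(\bar{n} - 4\alpha L)$. Therefore
\[
    y + y' - \bar{n} \geq \frac{Q}{4\alpha} - 9\alpha L \geq \frac{4\bar{n}}{17\alpha} - 10\alpha L \geq \frac{\bar{n}}{5\alpha}.
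\]

\emph{Demand.} Let $Q'$ be the sum of $q^{\pi_t}(z)$ over the accepted rounds of the new epoch. By \eqref{eq: epoch}, $n(z)$ grows by at most $\bar{n}/(40\alpha^2) + 1$ during the epoch. The lower bound in \eqref{eq: chernoff} with $\lambda = 1/2$ then gives $Q' \leq \bar{n}/(20\alpha^2) + 6L$.

Within the epoch, $(\mathcal{F}_t)$ is increasing. By Lemma \ref{lem: exact}(a), each of the $\alpha + 1$ drafts of round $t$ pops stack $z$ with conditional probability at most $q^{\pi_t}(z)$. The upper bound in \eqref{eq: chernoff} with $\lambda = 1$ shows that the number of these pops is at most
\[
    2(\alpha + 1)Q' + L \leq \frac{3\bar{n}}{20\alpha} + 19\alpha L < \frac{\bar{n}}{5\alpha}.
\]
So the epoch pops no phantom at $z$.

We used three time-uniform inequalities for each triple, and two more for each triple and each of at most $K$ epochs. They all hold except with probability $5DKe^{-L} = 1/\alpha$.
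\end{proof}

\subsection{Encoding Information in the Rewards}
Both lower bounds need an MDP in which the learner's knowledge of a secret is a prescribed function of its visitation counts.

Let $\xi$ be a secret from a finite set, and let $\mathcal{Z}$ be a set of triples. For each count vector $N \in \{0, \dots, K\}^{\mathcal{Z}}$, let $\sigma_N$ be a function of $\xi$. Assume that $\sigma_0$ is constant, and that $\sigma_N$ determines $\sigma_{N'}$ whenever $N' \leq N$.

\begin{lemma}\label{lem: share}
Given $\xi$, one can randomly choose reward distributions for the triples in $\mathcal{Z}$, each with mean $1/2$ and finite support in $[0, 1]$, so that the following hold.
\begin{itemize}
    \item[(a)] Except with probability $1/(HK)$, for every $N$, the value $\sigma_N$ can be computed from the first $N(z)$ rewards of each $z \in \mathcal{Z}$.
    \item[(b)] Averaged over the choice of distributions, the joint law of those rewards depends on $\xi$ only through $\sigma_N$.
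\end{itemize}
\end{lemma}
\begin{proof}
Identify the values of the $\sigma_N$ with elements of a large finite field $\mathbb{F}$. For each $N \neq 0$ independently, choose polynomials $(g_{z, N})_{z : N(z) > 0}$ uniformly at random subject to
\[
    \deg g_{z, N} < N(z) \qquad\text{and}\qquad \sum_{z} g_{z, N}(0) = \sigma_N.
\]
A visit to $z$ draws a uniform $x \in \mathbb{F}\setminus\{0\}$ and forms the message $(x, (g_{z, N}(x))_N)$. The message is encoded injectively as a number $v \in (0, 1]$, and the reward is $(1 \pm v)/2$ with a fair random sign.

If $\mathbb{F}$ is large enough, the first $K$ points $x$ of every triple are distinct except with probability $1/(HK)$. Interpolation then gives (a).

For (b), condition on the points and the signs. The polynomials with an index $N' \leq N$ depend on $\xi$ only through $\sigma_{N'}$, and hence through $\sigma_N$. For any other index $N'$, some $z$ has $N(z) < N'(z)$. Let $x_1, \dots, x_{N(z)}$ be its points, and add $b\prod_i (1 - x/x_i)$ to $g_{z, N'}(x)$, for any $b \in \mathbb{F}$. This bijection respects the degree bound, fixes every observed value, and shifts $\sigma_{N'}$ by $b$. So the law of the observed values with index $N'$ does not depend on $\xi$.
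\end{proof}

By (a), a base algorithm may act as if it were told $\sigma_N$, at a cost of at most one in expected regret. By (b), a learner that is told $\sigma_N$ for its observed counts $N$ can generate the rewards on $\mathcal{Z}$ for itself, one at a time. In a lower bound we may therefore replace these rewards by $\sigma_N$. We do so below. We bound the learner's regret on average over the random MDP, and the base algorithm's regret on every realisation. The theorems then follow by averaging.

\subsection{Proof of Theorem \ref{thm: sqrt}}\label{app: sqrt}
\emph{The MDP.} Let $S'$ be the power of two in $(S/8, S/4]$, and let $H' = \lfloor H/2\rfloor$. The agent starts in a waiting state, which it leaves at a step of its choice in $\{1, \dots, \lfloor H/4\rfloor\}$. It then descends a deterministic binary tree with $S'$ leaves. At the leaf it takes one of $A$ actions and moves to an absorbing good or bad state. This happens by step $H/2$. The good state pays one in each of the last $H'$ steps. Surplus states are unreachable, and surplus actions duplicate others.

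Every policy selects exactly one leaf triple, which we call an \emph{arm}. There are $2m = \lfloor H/4\rfloor S'A$ arms, and $D/128 \leq m \leq D$. We split them into $m$ \emph{prize} arms and $m$ \emph{clue} arms. A prize arm leads to the good state with probability $1/2$, except for one arm $a^{*}$, for which the probability is $1/2 + \Delta$. Clue arms lead to the bad state and form the set $\mathcal{Z}$ of Lemma \ref{lem: share}. All other rewards are zero.

Put $\kappa = 1/(48\sqrt{C})$. Choose $c_0$ so that $\kappa^2 m \geq 2$ and $\kappa\sqrt{\tau} \geq 1$. Let $J$ be an even integer in $[\kappa^2 m, 2\kappa^2 m]$, and set
\[
    b = \lceil\kappa\sqrt{\tau}\rceil, \qquad K_0 = \frac{J\tau}{2} \leq K, \qquad \Delta = \sqrt{\frac{m}{32K_0}} \leq \frac{1}{4}.
\]
A wrong prize arm has regret $H'\Delta$, and a clue arm has regret between $H'/4$ and $H'$.

Fix a clue arm $z_0$. The secret consists of independent uniform clue arms $z_1, \dots, z_J$ and an independent uniform prize arm $z_{J + 1} = a^{*}$. Let $\sigma_N = (z_1, \dots, z_j)$, where $j \leq J + 1$ is the largest index such that each of $z_0, \dots, z_{j - 1}$ has count at least $b$.

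\emph{The base algorithm} pulls each of $z_0, \dots, z_J$ in turn $b$ times, and then always pulls $a^{*}$. Its regret is at most $(J + 1)bH' + 1 \leq 9\kappa^3 H'm\sqrt{\tau}$.

\emph{The delayed learner.} Halt the learner as soon as it has played $K_0$ episodes, or has made $mb/8$ or more clue pulls, or is told $a^{*}$. Pulls count whether or not their feedback has arrived. Let $E_1$ be the event that it halts for the third reason only. Let $E_2$ be the event that it pulls $a^{*}$ more than $K_0/2$ times before halting. Outside $E_1 \cup E_2$, its regret is at least
\[
    H'\min\Big\{\frac{mb}{32}, \frac{\Delta K_0}{2}\Big\} = H'\min\Big\{\frac{mb}{32}, \frac{\sqrt{mJ\tau}}{16}\Big\} \geq \frac{\kappa H'm\sqrt{\tau}}{32}.
\]

Let $\Prob_0$ be the law of the secret and the halted run when the probability at $a^{*}$ is changed to $1/2$. Reveal the $z_j$ one at a time. Call $j \in \{1, \dots, J\}$ \emph{lucky} if $z_j$ is revealed while fewer than $mb/8$ clue pulls have been made, and $z_j$ has already been pulled $b$ times. At that moment $z_j$ is uniform, and fewer than $m/8$ clue arms have $b$ pulls. So each $j$ is lucky with probability at most $1/8$.

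On $E_1$, every index $j$ that is not lucky forces more than $\tau$ episodes to pass before $z_{j + 1}$ is revealed. Since $K_0 = J\tau/2$, at least $J/2$ indices must be lucky. Markov's inequality gives $\Prob_0(E_1) \leq 1/4$.

Under $\Prob_0$, the pulls made before halting are independent of $a^{*}$. The expected number of pulls of $a^{*}$ is thus at most $K_0/m$, and $\Prob_0(E_2) \leq 2/m \leq 1/4$. By the chain rule, the relative entropy of $\Prob_0$ with respect to the true law is at most $4\Delta^2 K_0/m = 1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Hence $\Prob(E_1 \cup E_2) \leq 3/4$, and the learner's average regret is at least $\kappa H'm\sqrt{\tau}/128$. Since $9C\kappa^2 = 1/256$, some MDP has
\[
    \Reg_K - C\,\Reg_K(\Base) \geq \frac{\kappa H'm\sqrt{\tau}}{256} \gtrsim H^2SA\sqrt{\tau/C}. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm: one}}\label{app: one}
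\emph{The MDP.} Set
\[
    J = u^2, \qquad p = u^{-2}, \qquad \Delta = u^{-3}, \qquad \kappa = \tfrac{1}{150}, \qquad \gamma = \kappa/u, \qquad d = H - 1.
\]
The states are called start, prize, lock and sink. The lock and the sink are absorbing, and the sink pays nothing. At the start, the agent either exploits or explores.
\begin{itemize}
    \item Exploiting pays nothing and leads to the prize state. There, action $a$ pays a Bernoulli reward with mean $1/2 + \Delta\mathds{1}\{a = a^{*}\}$ and leads to the sink.
    \item Exploring pays the constant $1/2 + \Delta - \gamma - pd/2$, which lies in $[0, 1]$ for large $u$. It leads to the lock with probability $p$, and otherwise to the sink.
\end{itemize}
We call an episode that enters the lock a \emph{visit}. During a visit, the policy plays a word in $\{0, 1\}^d$. The $2d$ reachable triples of the lock form the set $\mathcal{Z}$ of Lemma \ref{lem: share}. Every exploring policy has regret exactly $\gamma$, and exploiting with the wrong action has regret $\Delta$.

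Fix a word $v_1$. The secret consists of independent uniform words $v_2, \dots, v_J$ and an independent uniform action $v_{J + 1} = a^{*}$. Let $N_j$ be the count vector produced by $j$ visits with the words $v_1, \dots, v_j$. Let $\sigma_N = (v_1, \dots, v_{j + 1})$, where $j \leq J$ is the largest index with $N_j \leq N$.

\emph{The base algorithm} explores with the word $v_j$ until its $j$-th visit, for $j = 1, \dots, J$, and then exploits with $a^{*}$. Its regret is at most $\gamma J/p + 1 = \kappa u^3 + 1 \leq u^3$.

\emph{The delayed learner.} Let $\mu$ be the posterior probability that $a^{*} = 1$, computed from the observed prize rewards. Halt the learner as soon as it is told $a^{*}$, or $\mu$ leaves $[1/4, 3/4]$, or it has played $K$ episodes. Let $E$ be the event that it is told $a^{*}$. Let $x$ and $y$ be the expected numbers of exploring and exploiting episodes before halting. Each such exploiting episode uses the wrong action with conditional probability at least $1/4$. So the average regret is at least
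\begin{equation}\label{eq: xy}
    \gamma x + \Delta y/4.
\end{equation}
If $x + y > 4u^6$, this exceeds $u^3$ for large $u$, and we are done. Assume from now on that $x + y \leq 4u^6$.

Until halting, $\mu$ is a martingale that moves by at most $\Delta$ for each prize reward. Chebyshev's inequality shows that it leaves $[1/4, 3/4]$ with probability at most $16\Delta^2 y$. By Markov's inequality, the learner reaches $K$ episodes with probability at most $(x + y)/K$. Thus
\begin{equation}\label{eq: E}
    \Prob(E) \geq 1 - 16\Delta^2 y - 4u^{-3}.
\end{equation}

Let $I$ be the number of visits before halting. Then $\E[I] = px$, and $I \geq J$ on $E$. We claim that
\begin{equation}\label{eq: waste}
    \Prob(E,\, I = J) \leq \tfrac{2}{3} + 2yu^{-4}.
\end{equation}

To see this, call visit $j \leq J$ \emph{exact} if the first $j$ visits have count vector $N_j$. Call it \emph{blind} if $v_j$ has not been revealed when its episode starts. Given the run so far and $v_1, \dots, v_{j - 1}$, the word $v_j$ of a blind visit is uniform, and at most one of its values makes the visit exact. So, except with probability $J2^{-d} \leq 1/50$, no visit is both exact and blind. Suppose that this is so, and that $E$ occurs with $I = J$. Then visit $J$ is exact.

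If a visit $j \geq 2$ is exact, it is not blind, so the counts observed before it dominate $N_{j - 1}$. At most $j - 1$ visits have been observed. It follows that visit $j - 1$ is exact and has already been observed. As the delay is one, visits $j - 1$ and $j$ are not in consecutive episodes. By backward induction, no two visits are in consecutive episodes.

Call an episode played before halting a \emph{trial} if it directly follows a visit and explores. Call it a \emph{pause} if it directly follows a visit and exploits. In the present case all $J$ visits are observed by the time of halting, so each is followed by a trial or a pause. No trial is a visit. Hence one of the following occurs.
\begin{itemize}
    \item There are at least $J/2$ trials, and none is a visit. This has probability at most $(1 - p)^{J/2} \leq e^{-1/2}$.
    \item There are at least $J/2$ pauses. The decisions to play episode $k$ and to exploit in it are made without seeing episode $k - 1$. Given these decisions, episode $k - 1$ is a visit with probability at most $p$. So the expected number of pauses is at most $py$, and this case has probability at most $2py/J = 2yu^{-4}$.
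\end{itemize}
Since $e^{-1/2} + 1/50 < 2/3$, this proves \eqref{eq: waste}.

Now $px = \E[I] \geq (J + 1)\Prob(E) - \Prob(E,\, I = J)$. Multiply by $\gamma/p = \kappa u$, and use \eqref{eq: E}, \eqref{eq: waste} and $J + 1 \leq 2u^2$:
\[
    \gamma x \geq \kappa u^3 + \frac{\kappa u}{3} - 34\kappa\Delta y - 8\kappa.
\]
As $34\kappa < 1/4$, the quantity \eqref{eq: xy} is at least $\kappa u^3 + u/450 - 1$. For large $u$, this exceeds the regret of the base algorithm by at least $u/500$. \qed

\section{Additional Theoretical Results}\label{app: filler}
Corollary \ref{cor: price} needs a worst-case bound at the short horizon $HSA\tau$, where lower-order terms cannot be ignored. We prove a simple one here. It uses policy elimination with a logarithmic design, in the spirit of \citet{Zhang2022}, and makes no attempt at computational efficiency.

\begin{lemma}\label{lem: filler}
For a constant delay $\tau \geq 1$ and any $w \geq \tau$, we have $\Mm(w) \lesssim (H^2S\sqrt{Aw} + H^2\tau)\,\iota^2$, where $\iota = \log(9SDw^2)$.
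\end{lemma}
\begin{proof}
Split the episodes into blocks of length $\tau$, and run separate copies of the algorithm below on the odd and the even blocks. Each copy sees all of its earlier blocks before it starts the next. Completing the last block if necessary, each copy plays at most $2w$ episodes. Replace each reward by a Bernoulli variable with that mean, so that there are $2S$ possible outcomes.

\emph{The algorithm.} Let $N_j(z)$ count the visits to $z$ before block $j$. Let $\hat{\nu}_{z, n}$ be the empirical law of the first $n$ outcomes at $z$. Let $\mathcal{C}_j$ be the set of models $\nu'$ such that
\[
    \lvert\hat{\nu}_{z, n}(o) - \nu'_z(o)\rvert \leq \sqrt{2\nu'_z(o)\,\iota/n} + \iota/n \qquad \text{for all } z,\ o \text{ and } 1 \leq n \leq N_j(z).
\]
Let $\Pi_j$ be the set of policies that are optimal for some model in $\mathcal{C}_j$. Both sets shrink as $j$ grows. If they become empty, we play arbitrarily.

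Define a killed process, which at $z$ produces the outcome $o$ with probability $\min_{\nu' \in \mathcal{C}_j}\nu'_z(o)$, and is killed with the remaining probability $\delta_j(z)$. Let $q_j^{\pi}(z)$ be its probability of reaching $z$ under $\pi$, and extend this linearly to distributions over policies. Starting from $m_1 = 1$, choose a distribution $\mu_j$ on $\Pi_j$ to maximise
\[
    \sum_z \log m_{j + 1}(z), \qquad\text{where}\qquad m_{j + 1} = m_j + \tau q_j^{\mu_j}.
\]
In block $j$, play policies drawn independently from $\mu_j$.

\emph{The analysis.} By Bernstein's inequality and \eqref{eq: chernoff} with $\iota$ in place of $L$, the following hold except with probability $1/w$. The true model lies in every $\mathcal{C}_j$, so that $q_j^{\pi} \leq q^{\pi}$, and $N_j(z) \geq (m_j(z) - 1)/2 - 2\iota$ for all $j$ and $z$. The exceptional event contributes $O(H)$ to the regret. Outside it, summing the confidence widths over the outcomes and using $\delta_j \leq 1$ gives
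\[
    \delta_j(z) \lesssim \sqrt{\frac{S\iota}{N_j(z) + \iota}} \lesssim \sqrt{\frac{S\iota}{m_j(z)}}.
\]

Let $e_j(\pi) = \sum_z q_j^{\pi}(z)\delta_j(z)$ be the probability of being killed under $\pi$. It is non-increasing in $j$. Every model in $\mathcal{C}_j$ dominates the law of the surviving trajectories, so any two such models give $\pi$ values within $He_j(\pi)$ of each other. As $\Pi_j$ contains an optimal policy, every policy in $\Pi_j$ has regret at most $2H\max_{\pi \in \Pi_j} e_j(\pi)$.

Put $I_j = \sum_z \log(m_{j + 1}(z)/m_j(z))$, so that $\sum_j I_j \lesssim D\iota$. The first-order condition for $\mu_j$ gives, for every $\pi \in \Pi_j$,
\[
    \sum_z \frac{q_j^{\pi}(z)}{m_{j + 1}(z)} \leq \sum_z \frac{q_j^{\mu_j}(z)}{m_{j + 1}(z)} \leq \frac{I_j}{\tau}.
\]
Split the sum defining $e_j(\pi)$ according to whether $m_{j + 1}(z) > 2m_j(z)$. Use $\delta_j \leq 1$ on the first part and the Cauchy--Schwarz inequality on the second:
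\[
    e_j(\pi) \lesssim \sum_z q^{\pi}(z)\log\frac{m_{j + 1}(z)}{m_j(z)} + \sqrt{\frac{HS\iota I_j}{\tau}}.
\]
A policy in $\Pi_j$ belongs to every earlier $\Pi_i$. The first term telescopes, so
\[
    j\,e_j(\pi) \leq \sum_{i \leq j} e_i(\pi) \lesssim H\iota + \iota\sqrt{jHSD/\tau}.
\]
The regret of block $j$ is therefore $\lesssim H^2\tau\iota/j + H^2S\iota\sqrt{A\tau/j}$. Summing over $j \leq 2w/\tau$ completes the proof.
\end{proof}

\end{document}
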